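# A Short Proof of Indexability for the Lightweight AoI Scheduler over Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Cao and Zheng schedule sensors by the Whittle index of the cost $\beta\alpha^{\Delta}$, where $\Delta$ is the Age of Information (AoI). We give a short, self-contained proof of their main theorem, which asserts indexability and gives the index in closed form. The assumptions are theirs: $\beta>0$, $\alpha>1$, and independent transmissions whose success probability $p$ satisfies $\alpha(1-p)<1$. One formula solves the Bellman equation at all ages and makes the excess cost of each decision a sum of positive parts. The optimal threshold, the indexability and the index are read off from these sums.

## I. Introduction

When several unstable plants are monitored over a few lossy channels, a scheduler must keep deciding which estimates to refresh. Whittle's method [1] charges a price for each transmission and ranks the sensors by the price at which transmitting and idling are equally good. It requires *indexability*: the set of states in which idling is optimal must grow with the price. Chang, Cao and Zheng [2] replaced the estimation error by an exponential function of the AoI. Their scheduler rests on [2, Theorem 2], which establishes indexability and computes the index for this cost.

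Earlier proofs of such results follow three main routes. The first posits a threshold, solves the Bellman equation on each side of it, and checks that the solution is consistent with the guess. Kadota *et al.* [3] did this for linear costs. Tripathi and Modiano [4, Theorems 7 and 8] treated general nondecreasing costs, so their formula already contains the index of [2]. Theirs is the closest earlier work, and [2] takes the same route.

The second route proves that threshold policies are optimal and that the threshold is monotone in the price, and then evaluates each threshold policy. Wu *et al.* [5] applied it to remote estimation. The third is due to Niño-Mora [6], who also covers random arrivals and discounting. He computes marginal work and cost under all threshold policies and invokes a verification theorem based on partial conservation laws.

We borrow an idea from optimal sampling. Sun and Cyr [7] and Pan *et al.* [8] showed that one should transmit once the expected cost at delivery reaches the optimal average cost. Ornee and Sun [9] likewise relate the threshold to the price through the optimal cost when deriving a Whittle index. In this paper, that comparison is built into the increments of the value function, which reduces the Bellman equation to two identities. The contributions are as follows.

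1. We give a direct proof of the threshold structure at every price and of [2, Theorem 2], with optimality over all history-dependent randomized policies. No external theorem is used.
2. We show that the argument also applies to nonnegative, nondecreasing, unbounded costs $f$ with $\sum_n(1-p)^nf(n)<\infty$.
3. We deduce the threshold structure under an average transmission budget, where randomization between adjacent thresholds must be allowed.

The contribution is the proof, since the index itself is known. The upper bound and stability conditions of [2] are separate results and are not treated here.

Section II states the model, and Section III proves the main theorem. Section IV treats the average budget, Section V gives two examples, and Section VI concludes.

*Notation:* $x^+=\max\{x,0\}$ and $\mathbb N^+=\{1,2,\dots\}$. Empty sums are zero, and $0^0=1$.

## II. Problem Formulation

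### A. System Model

There are $N$ sensors. In slot $t\ge1$, sensor $i$ has age $\Delta_i(t)\in\mathbb N^+$ and either transmits ($u_i(t)=1$) or idles ($u_i(t)=0$). A transmission succeeds with probability $p_i\in(0,1]$, independently of the past. After a success $\Delta_i(t+1)=1$, and otherwise $\Delta_i(t+1)=\Delta_i(t)+1$. The initial ages are fixed. A policy may use the whole history and may randomize.

Age $n$ costs $f_i(n)=\beta_i\alpha_i^n$, where

$$\beta_i>0,\qquad \alpha_i>1,\qquad \alpha_i(1-p_i)<1. \tag{1}$$

The last condition is also assumed in the proofs of [2], and without it every policy has infinite average cost. Indeed, $\mathbb P(\Delta_i(t)>k)\ge(1-p_i)^k$ for $0\le k<t$, so $\mathbb E[\alpha_i^{\Delta_i(t)}]\ge(\alpha_i-1)\sum_{k=0}^{t-1}(\alpha_i(1-p_i))^k$.

### B. Problem Formulation

The scheduling problem is to minimize

$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\sum_{i=1}^N\mathbb E[f_i(\Delta_i(t))]\quad\text{subject to}\quad\sum_{i=1}^Nu_i(t)\le M\ \text{ for all }t. \tag{2}$$

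The index is defined by a problem for one sensor, whose subscript we drop. Given a price $\lambda\in\mathbb R$, one minimizes

$$J_\lambda=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb E[f(\Delta(t))+\lambda u(t)].$$

For a number $\theta$ and a function $V$ on $\mathbb N^+$ with $V(1)=0$, define the *excess cost* of decision $u$ at age $n$ by

$$r(n,u)=f(n)+\lambda u+(1-pu)V(n+1)-V(n)-\theta. \tag{3}$$

The Bellman equation of [2] then reads

$$\min\{r(n,0),\,r(n,1)\}=0,\qquad n\in\mathbb N^+. \tag{4}$$

We call a solution *regular* if $V$ is bounded below and $V=O(f)$. A decision $u$ is *optimal at age $n$* if $r(n,u)=0$ for the regular solution. Appendix A checks that there is at most one such solution, so this definition is unambiguous.

The *passive set* $\mathcal P(\lambda)$ consists of the ages at which idling is optimal. The sensor is *indexable* if $\mathcal P(\lambda)$ increases from $\emptyset$ to $\mathbb N^+$ as $\lambda$ increases. The *Whittle index* $W(n)$ is the price at which both decisions are optimal at age $n$.

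## III. Lightweight Scheduling Policy

For $n\ge0$, let

$$g(n)=p\sum_{k\ge1}(1-p)^{k-1}f(n+k)=\frac{p\beta\alpha^{n+1}}{1+\alpha p-\alpha}. \tag{5}$$

Thus $g(n)=\mathbb E[f(n+G)]$, where $G$ is the number of attempts needed for one success. The function $g$ increases to infinity. Splitting off the term $k=1$ gives $g(n-1)=pf(n)+(1-p)g(n)$, that is,

$$p\,\big(g(n)-f(n)\big)=g(n)-g(n-1),\qquad n\ge1. \tag{6}$$

We express both the value function and the price in terms of $\theta$:

$$V(n)=\sum_{j=1}^{n-1}\big(\max\{\theta,g(j)\}-f(j)\big), \tag{7}$$

$$\Lambda(\theta)=\theta-g(0)+p\sum_{j\ge1}\big(\theta-g(j)\big)^+. \tag{8}$$

On any bounded range of $\theta$, only finitely many terms of (8) are nonzero. Hence $\Lambda$ is continuous and piecewise linear with slopes at least $1$. It is therefore an increasing bijection of $\mathbb R$.

**Theorem 1 (Threshold structure).** *Assume (1), let $\lambda\in\mathbb R$, and put $\theta=\Lambda^{-1}(\lambda)$. Then $\theta$ and (7) form a regular solution of (4). At age $n$, idling is optimal if and only if $g(n)\le\theta$, and transmitting is optimal if and only if $g(n)\ge\theta$.*

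*The minimum of $J_\lambda$ over all policies is $\theta$. It is attained by every policy that uses only these decisions, for example by transmitting exactly when the age is at least $\min\{n\ge1:g(n)\ge\theta\}$.*

*Proof.* Write $\max\{\theta,g(j)\}=g(j)+(\theta-g(j))^+$ in (7) and telescope using (6):

$$pV(n+1)=g(n)-g(0)+p\sum_{j=1}^{n}\big(\theta-g(j)\big)^+. \tag{9}$$

By (3) and (7),

$$r(n,0)=\big(g(n)-\theta\big)^+. \tag{10}$$

Also $r(n,1)=r(n,0)+\lambda-pV(n+1)$. Subtracting (9) from (8) and adding (10) gives

$$r(n,1)=\big(\theta-g(n)\big)^++p\sum_{j>n}\big(\theta-g(j)\big)^+. \tag{11}$$

Both (10) and (11) are nonnegative. The first vanishes exactly when $g(n)\le\theta$. Since $g$ is increasing, the second vanishes exactly when $g(n)\ge\theta$. This proves (4) and identifies the optimal decisions. By (5) and (9), $0\le V\le Cf$ for a constant $C$, so the solution is regular.

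The rest is the usual verification argument (cf. [10]). Given the history and $u(t)$, the mean of $V(\Delta(t+1))$ is $(1-pu(t))V(\Delta(t)+1)$. Summing (3) along any policy therefore yields

$$\sum_{t=1}^{\tau}\mathbb E[f(\Delta(t))+\lambda u(t)]=\tau\theta+\sum_{t=1}^{\tau}\mathbb E[r(\Delta(t),u(t))]+V(\Delta(1))-\mathbb E[V(\Delta(\tau+1))]. \tag{12}$$

All terms are finite because $\Delta(t)<\Delta(1)+t$. If the policy uses only decisions with $r=0$, then $V\ge0$ gives $J_\lambda\le\theta$.

Now take any policy with $J_\lambda<\infty$. Then $\mathbb E[f(\Delta(t))]$ cannot tend to infinity. Since $V\le Cf$, the last term of (12) is bounded along some sequence $\tau\to\infty$. Dividing by $\tau$ along that sequence and using $r\ge0$ gives $J_\lambda\ge\theta$. ∎

The main theorem of [2] follows by applying $\Lambda$ to the comparison between $g(n)$ and $\theta$.

**Theorem 2 (Whittle index and indexability).** *Under (1), the sensor is indexable, and its Whittle index is*

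$$W(n)=\beta p\alpha^{n+1}\left(\frac{pn}{1+\alpha p-\alpha}-\frac1{\alpha-1}\right)+\frac{\beta p\alpha}{\alpha-1}. \tag{13}$$

*Proof.* Since $\Lambda$ is strictly increasing, Theorem 1 says that idling is optimal at age $n$ exactly when $\lambda\ge\Lambda(g(n))$, and transmitting exactly when $\lambda\le\Lambda(g(n))$. Hence $W(n)=\Lambda(g(n))$ and $\mathcal P(\lambda)=\{n:W(n)\le\lambda\}$. This set is empty for $\lambda<W(1)$ and increases to $\mathbb N^+$.

At $\theta=g(n)$ both excess costs vanish, so $\lambda=pV(n+1)$. By (7),

$$W(n)=p\sum_{j=1}^n\big(g(n)-f(j)\big). \tag{14}$$

Substituting (5) and $\sum_{j=1}^nf(j)=\beta(\alpha^{n+1}-\alpha)/(\alpha-1)$ gives (13). ∎

The index increases strictly to infinity, and $W(1)=g(1)-g(0)>0$. Indexability therefore also holds if prices are restricted to $\lambda\ge0$, or if ties are excluded from the passive set. The scheduler of [2] serves the $M$ sensors with the largest values $W_i(\Delta_i(t))$.

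Compared with the earlier routes, the proof saves three things.

1. No threshold is posited. There are no two branches of $V$ to match and no consistency check.
2. No threshold policy is evaluated. Stationary distributions, marginal metrics and discounted limits do not appear.
3. Monotonicity in the price needs no separate argument, because it is visible in (8).

These savings do not depend on the cost being exponential, as Appendix B shows.

## IV. Performance Analysis

In [2, Theorem 1], the threshold structure is also stated for the relaxation of (2) with constraint

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\sum_{i=1}^N\mathbb E[u_i(t)]\le M. \tag{15}$$

Theorem 2 does not need this form. It follows from (12) and the standard device of mixing two policies that are optimal at the same price (cf. [11]). Write $\theta_i(\lambda)=\Lambda_i^{-1}(\lambda)$.

**Theorem 3 (Average budget).** *Assume (1) and $0<M\le N$. For some $\lambda\ge0$, the minimum of $J$ under (15) equals $\sum_i\theta_i(\lambda)-\lambda M$. This number is thus a lower bound for (2). The minimum is attained by tossing one biased coin at the start and then following one of two threshold rules forever: every sensor transmits when $W_i(\Delta_i)>\lambda$, or every sensor transmits when $W_i(\Delta_i)\ge\lambda$.*

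*Proof.* A sensor that idles exactly at ages $1,\dots,k$ spends $k$ idle slots and on average $1/p_i$ attempts between successes. By the renewal-reward theorem, its long-run transmission rate is $1/(1+p_ik)$. The first rule therefore has total rate

$$R(\lambda)=\sum_{i=1}^N\frac1{1+p_i|\mathcal P_i(\lambda)|},$$

and the rate of the second is the left limit $R(\lambda-)$.

The function $R$ is nonincreasing and right-continuous. It equals $N$ for $\lambda\le0$ and tends to $0$ as $\lambda\to\infty$. Take the least $\lambda\ge0$ with $R(\lambda)\le M$. Then $R(\lambda-)\ge M$, so some mixture of the two rules has rate exactly $M$. Both rules have zero excess cost, and summing (12) over $i$ gives $J\le\sum_i\theta_i(\lambda)-\lambda M$ for this mixture.

Conversely, consider a policy that satisfies (15) and has $J<\infty$. Sum (12) over $i$, divide by $\tau$, and let $\tau\to\infty$ along a sequence on which $\sum_i\mathbb E[f_i(\Delta_i(\tau+1))]$ is bounded. This gives $J+\lambda M\ge\sum_i\theta_i(\lambda)$. ∎

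With one price and one coin per sensor, the same proof covers separate rate budgets $m_i\in(0,1]$. That is the decoupled problem of [2].

## V. Numerical Examples

The first example allows (10) and (11) to be checked by hand. Take $\alpha=2$, $\beta=1$ and $p=3/4$, so that $g(n)=3\cdot2^n$. The value $\theta=16$ corresponds to the price $\lambda=23.5$.

| $n$ | $g(n)$ | $V(n)$ | $r(n,0)$ | $r(n,1)$ | $W(n)$ |
|---|---|---|---|---|---|
| 1 | 6 | 0 | 0 | 13 | 3 |
| 2 | 12 | 14 | 0 | 4 | 13.5 |
| 3 | 24 | 26 | 8 | 0 | 43.5 |
| 4 | 48 | 42 | 32 | 0 | 121.5 |

The sensor transmits from age $3$ onward. This orientation agrees with the proof of [2, Theorem 1], whose displayed statement interchanges the two decisions.

The second example shows that the coin in Theorem 3 cannot be omitted. Take $N=2$, $M=1$, $p_i=1$, $\alpha_i=2$ and $(\beta_1,\beta_2)=(100,1)$. Integer thresholds $h_1,h_2$ satisfy (15) only if $1/h_1+1/h_2\le1$. Both are then at least $2$, so $J\ge3(\beta_1+\beta_2)=303$. Serving the sensors in the periodic order $1,1,2$ costs only $(800+14)/3<272$. The constrained threshold statement and the lower bound in [2, Theorems 1 and 3] must therefore allow randomized thresholds. The index theorem is unaffected.

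## VI. Conclusion

Under (1), the increments $\max\{\theta,g(n)\}-f(n)$ solve the single-sensor Bellman equation at every price. The resulting identities (10) and (11) give the threshold structure, the indexability and the closed-form index of the lightweight scheduler.

## Appendix

### A. Uniqueness of the Regular Solution

Equation (4) can be written as

$$V(n)=f(n)-\theta+\varphi(V(n+1)),\qquad\varphi(x)=\min\{x,\ \lambda+(1-p)x\},$$

where $\varphi$ is nondecreasing. A solution that is bounded below therefore tends to infinity, and it uses the second branch of $\varphi$ for all large $n$.

Let $(\theta,V)$ and $(\theta',V')$ be regular solutions with $\delta=\theta'-\theta\ge0$, and put $D=V'-V$. For large $n$ we have $D(n)=-\delta+(1-p)D(n+1)$. Since $D=O(f)$ and $\alpha(1-p)<1$, iteration gives $D(n)=-\delta/p\le0$ for large $n$.

For every $n$, monotonicity of $\varphi$ shows that $D(n+1)\le0$ implies $D(n)\le-\delta$. By downward induction, $D\le-\delta$ everywhere. As $D(1)=0$, we obtain $\delta=0$ and $V'\le V$. Exchanging the two solutions gives $V'=V$. ∎

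### B. General Costs

Let $f$ be nonnegative, nondecreasing and unbounded, with $\sum_n(1-p)^nf(n)<\infty$. Define $g$ by the series in (5). Then $g$ is nondecreasing, tends to infinity and satisfies (6). These are the only properties used to derive (9)–(12), the inequality $V\ge0$ and (14). Hence (7) solves (4), and the decisions it determines are indexable with index (14).

The bound $V\le Cf$ may fail, so the inequality $J_\lambda\ge\theta$ needs one more step. Keep $\theta$ fixed and take $K>\max\{\theta,0\}$. Build $g_K$, $V_K$ and $\lambda_K=\Lambda_K(\theta)$ from $f_K=\min\{f,K\}$. For large $n$ we have $g_K(n)=f_K(n)=K>\theta$. Thus the sum in (8) is finite, $V_K$ is eventually constant, and (10) and (11) remain valid.

Applying (12) to $f_K$ at price $\lambda_K$ and using $f\ge f_K$ gives, for every policy,

$$J_\lambda\ge\theta-|\lambda_K-\lambda|.$$

As $K\to\infty$, each $g_K(j)$ increases to $g(j)$. The finitely many nonzero terms of (8) therefore converge, and no new ones appear. Hence $\lambda_K\to\lambda$ and $J_\lambda\ge\theta$. ∎
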